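# Rerandomization that keeps the analysis of covariance exactly valid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discarding unbalanced assignments generally destroys the exact randomization justification of the usual standard error. We determine how much balance can be demanded while keeping it. For the analysis of covariance with $k$ covariates, the smallest Mahalanobis threshold that admits an exactly valid design is given, to first order, by an eigenvalue problem involving only the covariates. The answer shows a Stein phenomenon. With one or two continuous covariates, validity rules out any asymptotic gain in average balance, whereas with three or more a gain is always available. For $k\ge3$ normal covariates the limiting threshold is $k\{k-1-\sqrt{k(k-2)}\}$, which is less than one. Our construction allows the number of covariates to be a small fixed fraction of the sample size.

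## 1. A brief history of valid restricted randomization

Randomization gives an experimenter an unbiased estimate, together with an estimate of its variance that is correct on average. An experimenter who refuses unbalanced assignments can keep the first by treating the two groups symmetrically, but usually loses the second. How much balance can be demanded before this loss becomes unavoidable?

The classical term for a design that keeps both is *valid*. Grundy and Healy (1950), Youden (1972), Bailey (1983) and Bailey and Rowley (1987) studied valid designs that exclude undesirable field layouts. Morgan and Rubin (2012) identify loss of validity as the main objection to rerandomization, and remark in their Section 5.1 that the classical theory seems never to have been carried over to several covariates.

For the unadjusted analysis, validity forces the same variance as complete randomization [see Kallus (2018)]. The more interesting case is therefore the analysis of covariance. Cox (1956) showed that it becomes exactly valid if assignments are drawn with suitable unequal probabilities. His weights are nearly constant, however, so his design is hardly better balanced than complete randomization. Cox (1982) proposed rerandomizing to make the adjusted estimate more precise.

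Later theory has been asymptotic or has given inequalities. Li, Ding and Rubin (2018) and Li and Ding (2020) obtained limit laws after rerandomization, and Wang and Li (2022) allowed shrinking thresholds and growing $k$. Harshaw et al. (2024) and Guo, Spielman and Zhang (2026) gave well-balanced designs with finite-sample upper bounds on variances. Validity is an *identity* that must hold for every outcome vector, and these results neither provide it nor say when it is possible.

Here we (a) give a finite-sample lower bound on the threshold of every valid design, (b) construct exactly valid designs that attain the bound asymptotically and (c) evaluate it. For ellipsoidally symmetric covariates the smallest valid threshold is asymptotically $k\,v(\kappa)$, where

$$
v(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1} \tag{1}
$$

and $\kappa$ is the ratio of the arithmetic to the harmonic mean of the leverages.

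## 2. Valid rerandomization in general

### 2.1. Validity

There are $n$ units, two groups of size $n/2$, and $k\le n-3$ covariates, linearly independent after centering. An assignment is a vector $z\in\{\pm1\}^n$ with $\mathbf 1'z=0$. A *design* is a distribution on assignments. It is *symmetric* if $z$ and $-z$ are equally likely.

Let the columns of $U$ be an orthonormal basis for the centered covariates. Its rows are $u_i$, the leverages are $h_i=|u_i|^2$, and their mean is $\bar h=k/n$. Put

$$
H=I-\mathbf{11}'/n,\qquad P=UU',\qquad Q=H-P .
$$

The Mahalanobis distance of Morgan and Rubin is $M=(1-1/n)|U'z|^2$, and we write

$$
q=z'Qz=n\{1-M/(n-1)\}.
$$

Throughout, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $c,C$ are positive absolute constants unless stated otherwise.

Regress the observed outcome $Y$ on an intercept, the covariates and the treatment indicator. This gives the estimate $\hat\tau=2z'QY/q$, the error mean square $s^2$ and the usual variance estimate $\hat V=4s^2/q$. Fix $j\in\{1,2\}$. A design with $q>0$ is *valid* if, for all fixed potential outcomes with an additive effect $\tau$, we have $\mathbb E\hat\tau=\tau$ and

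$$
\mathbb E\big[q^{2-j}\{(\hat\tau-\tau)^2-\hat V\}\big]=0. \tag{2}
$$

For $j=1$ this is the classical requirement that the treatment and error mean squares have equal null expectations. For $j=2$ it says that $\hat V$ is exactly unbiased. Our results hold for either choice unless one is specified.

**Lemma 2.1.** *Let $\nu$ be valid, let $\tilde\nu\propto q^{-j}\nu$, and let $\Sigma=\tilde{\mathbb E}zz'$ be the second moment matrix under $\tilde\nu$. Then*

$$
Q\Sigma Q=\mu Q\quad\text{for some }\mu>0. \tag{3}
$$

*Conversely, if a symmetric design $\tilde\nu$ satisfies (3), then $\nu\propto q^j\tilde\nu$ is valid.*

*Proof.* Let $e=Qy(0)$ be the residual vector of the control outcomes. Then $\hat\tau-\tau=2z'e/q$, which is odd in $z$, and $(n-k-2)s^2=|e|^2-(z'e)^2/q$. Hence

$$
(\hat\tau-\tau)^2-\hat V=\frac{4\{(n-k-1)(z'e)^2-q|e|^2\}}{(n-k-2)q^2}. \tag{4}
$$

So (2) holds for all $e$ exactly when $Q\Sigma Q=Q\,\tilde{\mathbb E}q/(n-k-1)$. Taking traces shows that this is equivalent to (3). Assignments with $q=0$ contribute nothing to $Q\Sigma Q$. ∎

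Taking $\tilde\nu$ to be complete randomization and $j=1$ gives the weighting of Cox (1956). Valid designs therefore exist, and we can define

$$
a^*=\min\{a:\text{some valid design is supported on }\{M\le a\}\}.
$$

For comparison, the mean of $M$ under complete randomization is $k$.

### 2.2. Procedure

Our designs are obtained in four steps:

1. From the covariates, choose a matrix $\Sigma$ that satisfies (3) and has small $\operatorname{tr}(P\Sigma)$.
2. Construct a design $\tilde\nu$ with second moment matrix exactly $\Sigma$, using only balanced assignments.
3. Draw from $\tilde\nu$ and accept with probability $(q/n)^j$. Otherwise rerandomize.
4. Run the experiment and report the ordinary analysis of covariance.

Step 2 is the difficult one. The next result shows that the *largest* imbalance in the design need hardly exceed the *average* imbalance dictated by $\Sigma$.

**Proposition 2.2.** *Let $n^{-1/20}\le\sigma\le c$. Let $\Sigma$ be symmetric with unit diagonal and $\sigma H\preceq\Sigma\preceq\sigma^{-1}H$. Suppose that all rows of $U$ and of $\Sigma-H$ have length at most $\sigma$. Choose the basis $U$ so that $S=U'\Sigma U$ is diagonal.*

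*(a) There is a symmetric design with $\mathbb Ezz'=\Sigma$ in which every assignment satisfies*

$$
|U'z-S^{1/2}\theta|\le2\sigma^{1/3}\sqrt k\quad\text{for some }\theta\in\{\pm1\}^k .
$$

*In particular, $\sqrt M\le\sqrt{\operatorname{tr}S}+2\sigma^{1/3}\sqrt k$.*

*(b) There is also a symmetric design with $\mathbb Ezz'=\Sigma$ such that, as $\sigma\to0$, $y'z\to N(0,1)$ in distribution whenever $y\perp\mathbf 1$, $y'\Sigma y=1$ and $\max_i|y_i|\to0$.*

We prove this in the Appendix.

### 2.3. The unadjusted analysis

If the covariates are left out of the analysis, Lemma 2.1 applies with $Q=H$ and $q=n$. A symmetric design is then valid exactly when $\mathbb Ezz'=nH/(n-1)$, that is, when it has the pairwise assignment probabilities of complete randomization.

**Corollary 2.3.** *Every design valid for the unadjusted analysis has $\mathbb EM=k$. If $\max_i h_i\to0$, there are such designs supported on $\{M\le k+o(k)\}$. If also $k$ is fixed and the covariates are uncorrelated in the sample, all differences in covariate means can be kept within $1+o(1)$ standard errors. No caliper below one standard error is possible.*

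*Proof.* The standardized differences $\sqrt{1-1/n}\,U'z$ have second moment matrix $I$, which gives the lower bounds. For the rest, apply Proposition 2.2(a) with $\Sigma=nH/(n-1)$ and $\sigma=(\max_i h_i)^{1/20}$. Here $S$ is diagonal in every basis. ∎

This extends classical restricted randomization to many covariates. It removes the bad assignments but leaves average balance unchanged. With the analysis of covariance, average balance can improve as well.

## 3. The smallest valid Mahalanobis threshold

### 3.1. Covariate balance under a valid design

Let $\mathcal B$ be the set of $n\times k$ matrices whose rows satisfy

$$
\sum_i b_i=0,\qquad u_i'b_i=\bar h\quad(i=1,\dots,n).
$$

Define

$$
N_B=\tfrac12(UB'+BU'),\qquad \Lambda=\inf_{B\in\mathcal B}\lambda_{\max}(N_B),
$$

with $\Lambda=\infty$ if $\mathcal B$ is empty. Since $\operatorname{tr}(U'N_BU)=k$, we have $\Lambda\ge1$. The number $\Lambda$ is affinely invariant and is the value of a semidefinite program. Finally, let

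$$
\eta=\max_i\big(|u_i|+\bar h/|u_i|\big).
$$

This is small when no unit is extremely far from, or extremely close to, the covariate mean.

**Theorem 3.1.** *(a) For all covariates and all sample sizes,*

$$
a^*\ge k(1-1/\Lambda).
$$

*Moreover, a valid design supported on $\{M\le a\}$, with $a<n-1$, has $\mathbb EM\ge\{1-a/(n-1)\}^2k(1-1/\Lambda)$.*

*(b) If $k$ is fixed and $\eta\to0$, then*

$$
a^*=k(1-1/\Lambda)+o(1).
$$

*Proof of (a).* Take $\Sigma$ and $\mu$ from Lemma 2.1, and put $N=H-\Sigma/\mu$. Then $N\preceq I$, $N\mathbf 1=0$ and $QNQ=0$. The last two properties give

$$
N=PN+NP-PNP=N_B,\qquad\text{where } B=2NU-UU'NU. \tag{5}
$$

The diagonal of $N$ is constant. Write it as $\alpha\bar h$, so that $\alpha k=n-1-n/\mu$. If $\alpha>0$, then $B/\alpha\in\mathcal B$. Thus $\alpha\le1/\Lambda$ in all cases. By (5), $\operatorname{tr}(PN)=\operatorname{tr}N=\alpha k$, and therefore

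$$
\tilde{\mathbb E}M=\frac{n-1}{n}\,\mu k(1-\alpha)=\frac{k(1-\alpha)}{1-\alpha k/(n-1)} .
$$

The right side decreases in $\alpha$, so it is at least $k(1-1/\Lambda)$. The designs $\nu$ and $\tilde\nu$ have the same support, and on it $\nu/\tilde\nu\ge\{1-a/(n-1)\}^2$. Both claims follow. ∎

The upper bound reverses this argument. The next lemma holds uniformly in $k$.

**Lemma 3.2.** *Let $L\ge1$, and let $\varepsilon$ be sufficiently small, depending only on $L$. If the rows of $U$ have length at most $\varepsilon$, then $a^*/k\le1+C\varepsilon^{1/30}$. If in addition $B\in\mathcal B$ has $\|B\|\le L$ and rows of length at most $\varepsilon$, then*

$$
a^*/k\le1-1/\lambda_{\max}(N_B)+C\varepsilon^{1/30}.
$$

*Proof.* Put $\sigma=\varepsilon^{1/10}$. Since $k/n\le\varepsilon^2$, we have $\sigma\ge n^{-1/20}$. Take $\alpha=0$ for the first claim and $\alpha=(1-\sigma)/\lambda_{\max}(N_B)$ for the second, and set

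$$
\Sigma=\mu(H-\alpha N_B),\qquad \mu=\frac n{n-1-\alpha k}\in[1,1+4\varepsilon^2]. \tag{6}
$$

This matrix has unit diagonal, satisfies (3), and obeys $\sigma H\preceq\Sigma\preceq2(1+L)H$. The rows of $\Sigma-H$ have length at most $CL\varepsilon\le\sigma$, and $\operatorname{tr}(P\Sigma)=\mu k(1-\alpha)$. Apply Proposition 2.2(a) and then Lemma 2.1. ∎

Two devices will be used repeatedly. First, when all $h_i>0$, let $B_0$ have rows $\bar h u_i/h_i$. These are the shortest solutions of $u_i'b_i=\bar h$, and they have length at most $\eta$.

Second, put $\Pi_i=I-u_iu_i'/h_i$ and $F=\sum_i\Pi_i$. Suppose that $F$ is invertible, that $u_i'b_i=\bar h$ for all $i$, and that $w=\sum_i b_i$. Then *centering*,

$$
b_i\mapsto b_i-\Pi_iF^{-1}w, \tag{7}
$$

produces a member of $\mathcal B$. It changes the matrix by $(w'F^{-1}w)^{1/2}$ in Frobenius norm.

*Proof of Theorem 3.1(b).* Passing to subsequences, assume that $\Lambda$ converges in $[1,\infty]$. If the limit is infinite, use the first claim of Lemma 3.2.

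Otherwise choose $B\in\mathcal B$ with $\lambda_{\max}(N_B)=\Lambda+o(1)$. The matrix $N_B$ has rank at most $2k$ and positive trace, so its norm is bounded. Replacing $B$ as in (5), which leaves $N_B$ unchanged, we may assume that $\|B\|_F=O(1)$. If $k=1$, then $B=B_0$ and Lemma 3.2 applies at once.

For $k\ge2$, let $J=\{i:|b_i|>\sqrt\eta\}$, so that $|J|=O(1/\eta)$. Set the rows in $J$ to zero in both $U$ and $B$. This compresses $N_B$ and cannot increase its largest eigenvalue. Now restore those rows of $U$, and fill those of $B$ with the rows of $B_0$. Each matrix changes by at most $\eta|J|^{1/2}=O(\sqrt\eta)$ in Frobenius norm. The rows of the new $B$ have a sum $w$ with

$$
|w|\le\sum_{i\in J}(|b_i|+\eta)=O(\eta^{-1/2}).
$$

For orthonormal vectors $y,\tilde y\in\mathbb R^k$ we have $y'\Pi_iy\ge(u_i'\tilde y)^2/\eta^2$. Summing over $i$ gives $F\succeq\eta^{-2}I$, so centering changes $B$ by a further $O(\sqrt\eta)$.

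The result lies in $\mathcal B$, has bounded norm and rows of length $O(\sqrt\eta)$, and has $\lambda_{\max}(N_B)\le\Lambda+o(1)$. Lemma 3.2 completes the proof. ∎

The bound is informative even for a single covariate $x$. In that case $\mathcal B$ is empty unless $\sum_i1/(x_i-\bar x)=0$. Barring this coincidence, no valid design has a threshold below $1$, at any sample size.

### 3.2. A closed form

Suppose that all $h_i>0$, and define

$$
\kappa=\frac1n\sum_i\frac{\bar h}{h_i}\ge1,\qquad\Theta=U'B_0,
$$

$$
\omega=\|\Theta-I\|+\|B_0'B_0-\kappa I\|+|B_0'\mathbf 1|/\sqrt n .
$$

The matrix $\Theta$ is positive semidefinite with trace $k$, and $\|B_0\|_F^2=k\kappa$. The quantity $\omega$ measures departure from ellipsoidal symmetry.

**Theorem 3.3.** *For all such covariates,*

$$
\Lambda\ge\frac{1+\sqrt\kappa}{2(1+\|\Theta-I\|/\sqrt\kappa)} . \tag{8}
$$

*If $k\ge2$ and $\omega\le1/2$, then $|\Lambda-(1+\sqrt\kappa)/2|\le3\omega$. Furthermore, for every $L$ and $\varepsilon>0$ there is $\eta_0>0$ such that, for all $n$ and all $k\ge2$,*

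$$
\kappa\le L\ \text{ and }\ \eta+\omega\le\eta_0\quad\text{imply}\quad|a^*/k-v(\kappa)|\le\varepsilon .
$$

*Proof.* Write $t=\sqrt\kappa$. Take $B\in\mathcal B$ and put $\lambda=\lambda_{\max}(N_B)$. By (5) we may assume that $A=U'B$ equals $U'N_BU$. Since $A\preceq\lambda I$ and $\operatorname{tr}A=k$, the absolute eigenvalues of $A$ sum to at most $2k\lambda$.

Test $N_B$ against $Z=(1+t)U+(I-P)B_0$. The constraints defining $\mathcal B$ give $\langle B_0,B\rangle=k\kappa$, and $\operatorname{tr}\Theta=k$ gives $\|\Theta\|_F^2\ge k$. Thus

$$
\begin{aligned}
\operatorname{tr}(Z'N_BZ)&=(1+t)^2k+(1+t)\{k\kappa-\langle\Theta,A\rangle\}\\
&=kt(1+t)^2-(1+t)\langle\Theta-I,A\rangle,\\
\|Z\|_F^2&=(1+t)^2k+k\kappa-\|\Theta\|_F^2\le2kt(1+t).
\end{aligned}
$$

Hence $\lambda\ge(1+t)/2-\lambda\|\Theta-I\|/t$. This proves (8), and (8) implies $\Lambda\ge(1+t)/2-\omega$.

In the other direction, $4tN_{B_0}\preceq(tU+B_0)(tU+B_0)'$, so

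$$
\lambda_{\max}(N_{B_0})\le\frac{\|t^2I+2t\Theta+B_0'B_0\|}{4t}\le\frac{1+t}2+\frac\omega2 .
$$

If $k\ge2$ and $\omega\le1/2$, then $F=n(I-\Theta/k)\succeq nI/4$. Centering $B_0$ therefore changes it by at most $2\omega$ in norm, which gives the upper bound on $\Lambda$.

Centering changes each row by at most $2/\sqrt n\le2\eta$. The centered matrix thus has norm at most $t+2$ and rows of length at most $3\eta$. The last claim follows from Lemma 3.2 and Theorem 3.1(a), because $1-2/(1+t)=v(\kappa)$. ∎

If the covariates indicate blocks of equal even size, then $\kappa=1$ and $v(\kappa)=0$. This agrees with the classical fact that randomized blocks are both perfectly balanced and valid. Formula (1) gives the cost of unequal leverages.

### 3.3. Precision and normal-theory inference

Suppose that $\kappa$ is bounded and $\eta+\omega\to0$. The matrix (6) built from the centered $B_0$ has $U'\Sigma U=v(\kappa)I+o(1)$, and the weights $(q/n)^j$ tend to one uniformly on the support. The design therefore reduces the variance of the difference in means of every linear combination of the covariates by $100\{1-v(\kappa)\}+o(1)$ percent.

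For the treatment effect, (4) shows that every valid design with $j=2$ has

$$
\operatorname{var}(\hat\tau)=\frac4n\cdot\frac{|e|^2}{n-k-1}\cdot\mathbb E\,\frac1{1-M/(n-1)} . \tag{9}
$$

This is the familiar linear model formula. Here it is exact under additivity alone, with no linear model.

Validity concerns second moments. Normal limits can be added if the bound on $M$ is required only on average.

**Corollary 3.4.** *Suppose that $\eta\to0$, and either $k$ is fixed, or $k\ge2$, $\kappa$ is bounded and $\omega\to0$. There are exactly valid designs with $\mathbb EM\le a^*+o(k)$ under which $(\hat\tau-\tau)/\hat V^{1/2}\to N(0,1)$ whenever the effect is additive and $\max_i|e_i|/|e|\to0$.*

*Proof.* Use the same matrices (6), with Proposition 2.2(b) in place of (a). Since $e'\Sigma e=\mu|e|^2$ and $\mu\to1$, the ratio $z'e/|e|$ is asymptotically standard normal under $\tilde\nu$.

We have $\tilde{\mathbb E}(1-q/n)\le2k/n\to0$, so weighting by $q^j$ changes the design by $o(1)$ in total variation. The weights decrease in $M$, so they cannot increase its mean. Finally, $(\hat\tau-\tau)/\hat V^{1/2}=z'e/(s\sqrt q)$, and $qs^2/|e|^2\to1$ in probability. ∎

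## 4. Random covariates and a Stein phenomenon

Now let the covariate vectors $x_1,\dots,x_n$ be independent copies of a vector $X$. Validity is still required conditionally on the realized covariates. By affine invariance we take $\mathbb EX=0$ and $\operatorname{cov}(X)=I$.

**Theorem 4.1.** *Let $k$ be fixed, and let $X$ have a bounded density and finite second moments.*

*(a) If $k\le2$ and the density is bounded away from zero near the mean, then $a^*\to k$ in probability.*

*(b) If $k\ge3$, there is a constant $v<1$ such that $\Pr(a^*\le vk)\to1$.*

*(c) If $k\ge3$ and $X$ is ellipsoidally symmetric, then $a^*/k\to v(k\,\mathbb E|X|^{-2})$ in probability. For normal covariates,*

$$
a^*/k\to k-1-\sqrt{k(k-2)} .
$$

*Proof.* Let $\Psi$ be the sample covariance matrix with divisor $n$, and put $\tilde x_i=\Psi^{-1/2}(x_i-\bar x)$. We may take $u_i=\tilde x_i/\sqrt n$. Then the rows of $B_0$ are $k\tilde x_i/(\sqrt n|\tilde x_i|^2)$. Finite second moments give $\max_ih_i\to0$. Since $\tilde x_1\to x_1$, exchangeability gives

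$$
n^{-1}\sum_if(\tilde x_i)\to\mathbb Ef(X)\quad\text{in probability} \tag{10}
$$

for every bounded continuous $f$.

In case (a), $\mathbb E|X|^{-2}=\infty$. Applying (10) to truncations of $k/|x|^2$ shows that $\kappa\to\infty$. As $\|\Theta-I\|\le k$, (8) gives $\Lambda\to\infty$. Theorem 3.1(a) and the first claim of Lemma 3.2 now yield $a^*\to k$.

Let $k\ge3$. The density of $x_1-\bar x$ is bounded uniformly in $n$, so $\mathbb E|x_1-\bar x|^{-5/2}$ is bounded. On the event $\|\Psi\|\le4$, whose probability tends to one, $|\tilde x_i|\ge|x_i-\bar x|/2$. Hence $\max_i|\tilde x_i|^{-2}=O_P(n^{4/5})$, and so $\eta\to0$. By uniform integrability, (10) extends to functions that are continuous off the origin and bounded by a multiple of $1+|x|^{-2}$. Therefore

$$
\Theta\to k\,\mathbb E\frac{XX'}{|X|^2},\qquad B_0'B_0\to k^2\,\mathbb E\frac{XX'}{|X|^4},\qquad\frac{B_0'\mathbf 1}{\sqrt n}\to k\,\mathbb E\frac X{|X|^2}.
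$$

Since $X$ is not confined to a line, $F/n=I-\Theta/k$ has a positive definite limit. With probability tending to one, the centered $B_0$ thus has norm below a fixed constant, and this constant also bounds $\Lambda$. Theorem 3.1(b) gives (b).

Under ellipsoidal symmetry the three limits are $I$, $k\,\mathbb E|X|^{-2}I$ and $0$. So $\omega\to0$, and Theorem 3.3 gives (c). In the normal case $\mathbb E|X|^{-2}=1/(k-2)$. ∎

In case (a), Theorem 3.1(a) also shows that every valid design with a bounded threshold has $\mathbb EM\ge k-o_P(1)$. Average balance cannot improve.

The field $x/|x|^2$ that defines $B_0$ is the shrinkage term of James and Stein (1961). It is square integrable near the origin exactly when $k\ge3$, which is why the same critical dimension appears here. For normal covariates the limits are as follows.

| $k$ | Smallest valid threshold $a^*$ | Percent reduction in covariate variance |
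|---|---|---|
| 1 | 1 | 0 |
| 2 | 2 | 0 |
| 3 | 0.804 | 73 |
| 5 | 0.635 | 87 |
| 10 | 0.557 | 94 |

The limiting threshold decreases to $1/2$ as $k$ grows. With ten covariates, $\Pr(\chi^2_{10}\le0.557)\approx10^{-5}$. All but about one assignment in $100{,}000$ can then be forbidden without disturbing the exactness of the standard error.

Formula (1) persists when the number of covariates is a small fraction of the sample size.

**Theorem 4.2.** *Let $X=\rho g$, where $g\sim N_k(0,I)$ and $\rho$ is an independent scalar. Suppose that $\rho$ has a fixed law, is bounded away from $0$ and $\infty$, and has $\mathbb E\rho^2=1$. For every $\varepsilon>0$ there is $\gamma>0$ such that, if $k\to\infty$ and $k\le\gamma n$, then*

$$
\Pr\{|a^*/k-v(\mathbb E\rho^{-2})|\le\varepsilon\}\to1 .
$$

*Proof.* In this proof constants may depend on the law of $\rho$, and $\approx$ denotes a difference of norm at most $C\sqrt\gamma+o_P(1)$.

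Let $U_1$ and $B_1$ have rows $x_i/\sqrt n$ and $g_i/(\rho_i\sqrt n)$. For $n$ independent copies of a vector in $\mathbb R^d$ with bounded sub-Gaussian norm and $d\le n$, the sample second moment matrix is within $C\sqrt{d/n}$ of its mean, with probability at least $1-2e^{-d}$ [Vershynin (2012), Remark 5.40]. Applied to $(1,x_i,g_i/\rho_i)$, this gives

$$
\bar x\approx0,\quad\Psi\approx I,\quad U\approx U_1,\quad U_1'B_1\approx I,\quad B_1'B_1\approx\mathbb E\rho^{-2}I,\quad B_1'\mathbf 1/\sqrt n\approx0 .
$$

We pass from $B_1$ to $B_0$ in three steps.

First, let $D=\operatorname{diag}(k/|g_i|^2)$, so that $DB_1$ has rows $kx_i/(\sqrt n|x_i|^2)$. Chi-squared moments give $\mathbb E\|(D-I)^2B_1\|_F^2=O(1/k)$. Hence

$$
\|(D-I)B_1\|^2\le\|B_1\|\,\|(D-I)^2B_1\|_F=o_P(1).
$$

Second, replace $x_i$ by $x_i-\bar x$. The squared Frobenius norm of the change is

$$
\frac{|\bar x|^2}{n}\sum_i\frac{k^2}{|x_i|^2|x_i-\bar x|^2}.
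$$

Given the $\rho_i$, each factor in the denominator is a $\chi^2_k$ variable times a number bounded above and below. Since $(k/\chi_k^2)^2\to1$ in $L^1$, the display is at most $C\gamma+o_P(1)$.

Third, standardizing by $\Psi$ multiplies the matrix on the right by $\Psi^{-1/2}$, and on the left by a diagonal matrix with entries between the extreme eigenvalues of $\Psi$. Thus $B_0\approx B_1$. It follows that $\omega\approx0$ and $\kappa\approx\mathbb E\rho^{-2}$.

It remains to bound $\eta$. The maximum of $n$ variables with the $\chi_k^2$ law is at most $2k+O_P(\log n)$, so $\max_ih_i\le C\gamma+o_P(1)$. The maximum of $n$ variables distributed as $k/\chi^2_k$ is at most $2$ with probability tending to one if $k\ge\sqrt n$. Otherwise it is $O_P(n^{1/4})$, by fourth moments. In both cases $\max_i\bar h^2/h_i\le C\gamma+o_P(1)$. So $\eta\approx0$, and Theorem 3.3 applies. ∎

In this regime the last factor of (9) matters to first order, since it is about $1/(1-k/n)$ when $M$ is near $k$. For normal covariates, Theorem 4.2 gives exactly valid designs in which it is at most $1/\{1-\varepsilon k/(n-1)\}$. For nonconstant $\rho$ and small $\gamma$, every valid design must allow assignments with $M$ of order $k$.

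## 5. Discussion

### 5.1. Nonadditive effects

When effects vary across units, $\hat\tau$ is biased for the average effect $\tau$ under complete randomization [Freedman (2008)]. Chang, Middleton and Aronow (2024) remove this bias by changing the estimator. It can also be removed by changing the design.

**Theorem 5.1.** *(a) Under the conditions of Theorem 4.1(c), fix any $a>0$. With probability tending to one, there is a symmetric design supported on $\{M\le a\}$ under which $\mathbb E\hat\tau=\tau$ exactly, for all potential outcomes.*

*(b) For arbitrary covariates, suppose that a symmetric design has this unbiasedness property and is also valid with $j=1$. Then all $n$ covariate vectors lie on one ellipsoid centered at their mean.*

*Proof.* Let $\tau_i$ be the unit-level effects. Then

$$
\hat\tau=\frac{z'Q\{y(1)+y(0)\}}q+\sum_i\tau_i\frac{z_i(Qz)_i}q .
$$

The first term is odd in $z$, and the weights in the second sum to one. A symmetric design $\nu$ is therefore unbiased exactly when $P\Sigma$ has constant diagonal, where $\Sigma$ is the second moment matrix of $\tilde\nu\propto\nu/q$.

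For (b), take diagonals in $\mu Q=\Sigma-P\Sigma-\Sigma P+P\Sigma P$. This shows that $u_i'(\mu I+U'\Sigma U)u_i$ does not depend on $i$.

For (a), let $B$ be the centered $B_0$ and $A=U'B$. Because $\sum_iu_i=0$, (7) shows that $A$ is symmetric. By the proof of Theorem 4.1, $A\to I$, $\|B\|$ is bounded, and the rows of $B$ tend to zero uniformly. Put $v=a/(2k)$ and

$$
\Sigma=vBA^{-1}B'+Q\operatorname{diag}(d)Q .
$$

The matrix $(Q_{il}^2)$ differs from $I$ by $o(1)$ in the maximum row sum norm. So there is a vector $d$, with $\max_i|d_i-1|\to0$, for which $\Sigma$ has unit diagonal. The rows of $\Sigma-H$ then tend to zero uniformly.

For $y\perp\mathbf 1$ we have $U'y=A^{-1}(B'y-B'Qy)$. Hence the eigenvalues of $\Sigma$ on $\mathbf 1^\perp$ are bounded away from $0$ and $\infty$. Also $\Sigma U=vB$, so $(P\Sigma)_{ii}=v\bar h$ and $\operatorname{tr}(P\Sigma)=a/2$. Apply Proposition 2.2(a) with $\sigma\to0$ slowly, and weight the resulting design by $q$. ∎

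### 5.2. Alternatives and limitations

The lower bounds concern exact validity of the ordinary analysis. They do not restrict an experimenter who is content with large-sample approximations, or who uses a randomization test as Morgan and Rubin recommend. Such a test is also available for our designs, provided the reference assignments are drawn with the design probabilities.

The attainable covariance matrices of sign vectors form the cut polytope [Huber and Marić (2017)]. Thresholding a normal vector, as in Guo, Liang and Toulis (2025), gives designs with exactly known covariance. It does not impose the bound on every assignment that is needed here.

Our designs are exactly valid at finite $n$, but the constants in Proposition 2.2 are very poor. It establishes where the threshold lies and is not a practical recipe for small experiments. For a given list of acceptable assignments, (3) is a system of linear equations in the probabilities, so validity can be sought directly by linear programming. We have treated only two groups of equal size. For growing $k$, our upper and lower bounds are shown to match only when $\omega$ is small.

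## 6. Conclusion

Covariate balance and an exact estimate of error are compatible up to a threshold that can be computed from the covariates before the experiment. Without covariate adjustment, a valid design can exclude bad assignments but cannot improve average balance. With adjustment, the attainable improvement depends on how unequal the leverages are. It vanishes asymptotically for one or two continuous covariates, and for many normal covariates it is almost complete.

## Appendix

**Proof of Proposition 2.2.** We first construct designs with nearly the right covariance, and then mix them to obtain it exactly.

Several ideas are borrowed. Drawing signs with regression-based conditional means follows Qaqish (2003); see also Alweiss, Liu and Sawhney (2021). Random batching is borrowed from matrix paving [Bourgain and Tzafriri (1991)]. Separation arguments for exact moment matching appear in Austrin and Håstad (2011) and in arXiv:2612.47577.

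Throughout, $\sigma$ is sufficiently small and $\delta_i$ is the $i$th coordinate vector. A variable $W$ is *sub-Gaussian with parameter $b$* if $\mathbb Ee^{\lambda W}\le e^{b\lambda^2/2}$ for all $\lambda$.

*Step 1: Splitting off the imbalance.* For positive definite $G$,

$$
(G^{-1})_{ii}=2-G_{ii}+|G^{-1/2}(G-I)\delta_i|^2 . \tag{11}
$$

Let $\Sigma_1=\Sigma+\mathbf{11}'/n$. Since $\Sigma_1-I=\Sigma-H$ and $\Sigma_1\succeq\sigma I$, (11) gives $(\Sigma_1^{-1})_{ii}\le1+\sigma$. Define

$$
\Gamma_0=(\Sigma_1^{-1}+P/\sigma)^{-1},\qquad G_0=\Sigma U(S+\sigma I)^{-1/2}.
$$

The Woodbury identity gives $\Sigma_1=\Gamma_0+G_0G_0'$. Moreover,

$$
\Gamma_0\mathbf 1=\mathbf 1,\qquad\Gamma_0\succeq\tfrac\sigma2I,\qquad U'\Gamma_0U\preceq\sigma I,\qquad\|U'G_0-S^{1/2}\|\le\sqrt\sigma . \tag{12}
$$

As $(\Gamma_0^{-1})_{ii}\le1+2\sigma$, we have $1-2\sigma\le(\Gamma_0)_{ii}\le1+\sigma$. The rows of $G_0$ therefore have squared length at most $3\sigma$.

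Let $\mathcal H$ be the space of symmetric matrices with zero diagonal and zero row sums, and let

$$
\mathcal D=\{\Delta\in\mathcal H:-\sqrt\sigma\,\Gamma_0\preceq\Delta\preceq\sqrt\sigma\,\Gamma_0\}.
$$

Fix $\Delta\in\mathcal D$ and put $\Gamma=\Gamma_0+\Delta$, so that $\Gamma_0/2\preceq\Gamma\preceq2\Gamma_0$. By (11), $|\Gamma_0^{-1/2}(\Gamma_0-I)\delta_i|^2\le3\sigma$. Also $|\Gamma_0^{-1/2}\Delta\delta_i|^2\le\sigma(\Gamma_0)_{ii}$. Applying (11) to $\Gamma$ now gives

$$
\Gamma_{ii}\le1+\sigma,\qquad(\Gamma^{-1})_{ii}\le1+C\sigma . \tag{13}
$$

*Step 2: Assigning in batches.* Place each unit independently and uniformly in one of $K=\lceil\sigma^{-10}\rceil$ batches $I_1,\dots,I_K$. Empty batches are skipped. Let $\Gamma_s$ be the covariance matrix of an $N(0,\Gamma)$ vector conditional on its coordinates in $I_1\cup\dots\cup I_{s-1}$. For any other coordinate $i$, the entry $(\Gamma_s)_{ii}$ lies between $1/(\Gamma^{-1})_{ii}$ and $\Gamma_{ii}$. By (13) it is $1+O(\sigma)$.

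Write the $I_s\times I_s$ block of $\Gamma_s$ as $D_s^{1/2}R_sD_s^{1/2}$, with $D_s$ diagonal and $R_s$ a correlation matrix. Set

$$
G_s=(\Gamma_s)_{\cdot,I_s}\,D_s^{-1/2}R_s^{-1/2}D_s^{-1/2}.
$$

Then $G_sD_sG_s'=\Gamma_s-\Gamma_{s+1}$. The rows of $G_s$ in earlier batches vanish, and its block on $I_s$ is $D_s^{1/2}R_s^{1/2}D_s^{-1/2}$. Writing $s(i)$ for the batch of unit $i$ and telescoping, we obtain

$$
\sum_{s\ge1}G_sD_sG_s'=\Gamma,\qquad\sum_{0\le s<s(i)}|G_s'\delta_i|^2\le C\sigma,\qquad\|G_s\|^2\le C/\sigma . \tag{14}
$$

Let $f$ truncate a real number to $[-1/4,1/4]$. Give each unit a tilt $\ell_i$, initially zero. For $s=0,\dots,K$, do the following.

1. If $s=0$, draw $\xi_0=\theta$ uniformly from $\{\pm1\}^k$. If $s\ge1$, draw independent signs $z_i^0$ with means $\ell_i$ for $i\in I_s$, and put $\xi_s=(z_i^0-\ell_i)_{i\in I_s}$.
2. Put $t_s=G_s\xi_s$. Let $\bar f_{si}$ be the average of $f(t_{si})$ over $n$ further independent simulations of this stage.
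3. For each unit in a later batch, add $f(t_{si})-\bar f_{si}$ to $\ell_i$ if $|\ell_i|\le1/2$. Call such a unit *active*. Otherwise leave $\ell_i$ unchanged and call the unit *frozen*.

The tilts stay in $[-1,1]$, so the procedure is well defined.

Condition on the batches. Each tilt is a martingale. By the bounded differences inequality, its increment at stage $s$ is conditionally sub-Gaussian with parameter $2|G_s'\delta_i|^2$, and so is $t_{si}$. By (14), at every stage $s<s(i)$ and for the final tilt,

$$
\mathbb E\ell_i^2\le C\sigma,\qquad\Pr(|\ell_i|>1/2)\le2e^{-c/\sigma},\qquad\Pr(|t_{si}|\ge1/4)\le2e^{-c/\sigma}. \tag{15}
$$

Put $g=\sum_{s\ge1}t_s$ and $\zeta=G_0\theta+g$. We have $\mathbb E(g\mid\theta)=0$, and the coordinates of $\xi_s$ are conditionally independent with variances $1-\ell_i^2$. By (14) and (15), $\mathbb E(y'g)^2=\{1+O(\sigma)\}y'\Gamma y$. By Hoeffding's lemma, $y'g$ is sub-Gaussian with parameter $2y'\Gamma y$. Thus, for unit vectors $y$,

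$$
\mathbb E(y'\zeta)^2=y'(\Sigma_1+\Delta)y+O(\sigma)\,y'\Gamma_0y,\qquad\mathbb E(y'\zeta)^4\le C\sigma^{-2}. \tag{16}
$$

Finally, obtain an assignment $z$ from $z^0$ by switching a simple random sample of $|\mathbf 1'z^0|/2$ members of the larger group.

*Step 3: The error of the linear approximation.* We claim that, averaging also over the batches,

$$
\mathbb E\{y'(z-\zeta)\}^2\le C\sigma^7\quad\text{for all unit vectors }y\perp\mathbf 1. \tag{17}
$$

Write $z-\zeta=r^{(1)}+r^{(2)}+r^{(3)}$, where

$$
r_i^{(1)}=\ell_i-\sum_{s<s(i)}t_{si},\qquad r^{(2)}_{I_s}=D_s^{1/2}(I-R_s^{1/2})D_s^{-1/2}\xi_s,\qquad r^{(3)}=z-z^0 .
$$

The bounds on the first two terms will hold for every unit vector $y$.

Let $\psi(t)=t-f(t)=(t-\frac14)_+-(-t-\frac14)_+$, and let $\mathbb E_s$ condition on the batches and the earlier stages. Then $y'r^{(1)}$ is a martingale, and its increment at stage $s$ is the negative of

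$$
\sum_{\text{frozen}}y_it_{si}+\sum_{\text{active}}y_i\{\psi(t_{si})-\mathbb E_s\psi(t_{si})\}+\sum_{\text{active}}y_i\{\bar f_{si}-\mathbb E_sf(t_{si})\}.
$$

The first sum has conditional variance at most $C\sigma^{-1}\sum_{\text{frozen}}y_i^2$.

For the second sum we use the convex Poincaré inequality [Boucheron, Lugosi and Massart (2013), Theorem 3.17]. It states that $\operatorname{var}\phi(\xi)\le4\,\mathbb E|\nabla\phi(\xi)|^2$ when $\phi$ is convex and the coordinates of $\xi$ are independent, each confined to an interval of length two. Subgradients may be used. Splitting $y$ by sign and $\psi$ into its two terms gives four convex functions of $\xi_s$. The conditional variance of the second sum is therefore at most

$$
C\sigma^{-1}\sum_{\text{active}}y_i^2\,\mathbb E_s1\{|t_{si}|\ge1/4\}.
$$

Since $f(t)=t-\psi(t)$, the same estimates bound the variance of the third sum by $C/(n\sigma)$. By (15),

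$$
\mathbb E(y'r^{(1)})^2\le CK\sigma^{-1}(e^{-c/\sigma}+1/n)\le C\sigma^9 .
$$

For $r^{(2)}$, let $O_s$ be the off-diagonal part of $\Gamma_s$, so that $\|O_s\|\le C/\sigma$. Since $|1-\sqrt x|\le|1-x|$ for $x\ge0$,

$$
\mathbb E(y'r^{(2)})^2\le C\sum_s\mathbb E|(O_s)_{I_s,I_s}\,y_{I_s}|^2 .
$$

Given the earlier batches, $O_s$ is fixed, and each remaining unit joins $I_s$ independently with probability $p_s=1/(K-s+1)$. Let $y^*$ be the restriction of $y$ to the remaining units. The conditional expectation of the $s$th term is at most

$$
p_s\Big\{p_s^2|O_sy^*|^2+p_s\sum_{i,l}(O_s)_{il}^2(y_l^*)^2\Big\}\le2p_s^2\|O_s\|^2|y^*|^2 .
$$

As $\mathbb E|y^*|^2=1/(Kp_s)$, summing over $s$ gives $\mathbb E(y'r^{(2)})^2\le C\sigma^{-2}(\log K)/K\le C\sigma^7$.

For $r^{(3)}$, let $\pi\le|\mathbf 1'z^0|/n$ be the fraction of the larger group that is switched. The preceding bounds and (16), with $y=\mathbf 1/\sqrt n$, give $\mathbb E\pi^4\le\mathbb E\pi^2\le C/(n\sigma)\le C\sigma^{19}$. For a unit vector $y\perp\mathbf 1$, the variable $y'r^{(3)}$ has conditional mean $-\pi y'z^0$ and conditional variance at most $4\pi$. So

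$$
\mathbb E(y'r^{(3)})^2\le4\mathbb E\pi+2\{\mathbb E\pi^4\,\mathbb E(y'\zeta)^4\}^{1/2}+2\mathbb E\{y'(r^{(1)}+r^{(2)})\}^2\le C\sigma^7 .
$$

This proves (17).

*Step 4: Rejecting unbalanced assignments.* Accept if $|U'(z-G_0\theta)|\le\sigma^{1/3}\sqrt k$, and otherwise repeat Step 2 from the beginning. By (12), accepted assignments satisfy the bound in (a).

Each coordinate of $U'g$ is sub-Gaussian with parameter $4\sigma$. By Jensen's inequality, $\mathbb E\exp\{|U'g|^2/(16k\sigma)\}\le\sqrt2$. Together with (17) and Markov's inequality, this bounds the rejection probability by $C\sigma^6$.

Let $\mathbb E_\Delta$ denote expectation given acceptance. For unit vectors $y\perp\mathbf 1$, (16), (17) and the Cauchy–Schwarz inequality give

$$
\mathbb E_\Delta(y'z)^2=\mathbb E(y'\zeta)^2+O(\sigma^2)=y'(\Sigma+\Delta)y+O(\sigma)\,y'\Gamma_0y,
$$

where we used $\Gamma_0\succeq\sigma I/2$. The matrix $\mathbb E_\Delta zz'-\Sigma-\Delta$ lies in $\mathcal H$, and $\Gamma_0\mathbf 1=\mathbf 1$. Therefore

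$$
\mathbb E_\Delta zz'-\Sigma-\Delta\in C\sqrt\sigma\,\mathcal D\subset\tfrac12\mathcal D\qquad\text{for every }\Delta\in\mathcal D. \tag{18}
$$

*Step 5: Exactness.* Let $\mathcal K$ be the convex hull of $\{\mathbb E_\Delta zz'-\Sigma:\Delta\in\mathcal D\}$. Given $A\in\mathcal H$, choose $\Delta$ to maximize $\langle A,\Delta\rangle$ over $\mathcal D$. By (18) and the symmetry of $\mathcal D$,

$$
\langle A,\mathbb E_\Delta zz'-\Sigma\rangle\ge\tfrac12\langle A,\Delta\rangle .
$$

By separation, the closure of $\mathcal K$ contains $\frac12\mathcal D$, which is a neighborhood of zero in $\mathcal H$. A finite-dimensional convex set has the same interior as its closure, so $0\in\mathcal K$.

Thus a finite mixture of the designs from Step 4 has $\mathbb Ezz'=\Sigma$. Multiplying $z$ by an independent fair sign makes it symmetric. This proves (a).

*Step 6: Normality.* For (b), repeat the construction with $\Gamma_0=\Sigma_1$, $G_0=0$ and no rejection. The last two relations of (12) were used only in connection with rejection, so all other estimates hold, and we again obtain an exact mixture. It suffices to prove the limit along arbitrary sequences of $\Delta$. Since $|y|^2\le1/\sigma$, (17) gives $y'(z-g)\to0$ in probability.

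Condition on any sequence of batches, and let $T=(G_1D_1^{1/2},\dots,G_KD_K^{1/2})$, with columns indexed by the units. Then $TT'=\Gamma$, and $T$ is block triangular with diagonal blocks $D_s^{1/2}R_s^{1/2}$. Jensen's inequality gives $(R_s^{-1/2})_{ii}\ge1$, so $(T^{-1})_{ii}\ge1-\sigma$. By (13),

$$
|\delta_i-T^{-1}\delta_i|^2=1-2(T^{-1})_{ii}+(\Gamma^{-1})_{ii}\le C\sigma .
$$

Taking the inner product with $T'y$, whose squared length is $y'\Gamma y\to1$, shows that $\max_i|(T'y)_i-y_i|\le C\sqrt\sigma$.

When the units are revealed one at a time, $y'g$ is therefore a martingale whose increments tend to zero uniformly. By (14) and (15), its conditional variances sum to $1+o_P(1)$. These two conditions imply convergence to $N(0,1)$ [Hall and Heyde (1980), Corollary 3.1]. ∎

## References

Alweiss, R., Liu, Y. P. and Sawhney, M. (2021). Discrepancy minimization via a self-balancing walk. *Proc. 53rd ACM STOC*.

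Austrin, P. and Håstad, J. (2011). Randomly supported independence and resistance. *SIAM J. Comput.* **40**.

Bailey, R. A. (1983). Restricted randomization. *Biometrika* **70**.

Bailey, R. A. and Rowley, C. A. (1987). Valid randomization. *Proc. Roy. Soc. London A* **410**.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford Univ. Press.

Bourgain, J. and Tzafriri, L. (1991). On a problem of Kadison and Singer. *J. Reine Angew. Math.* **420**.

Chang, H., Middleton, J. A. and Aronow, P. M. (2024). Exact bias correction for linear adjustment of randomized controlled trials. *Econometrica* **92**.

Cox, D. R. (1956). A note on weighted randomization. *Ann. Math. Statist.* **27** 1144–1151.

Cox, D. R. (1982). Randomization and concomitant variables in the design of experiments. In *Statistics and Probability: Essays in Honor of C. R. Rao*. North-Holland.

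Freedman, D. A. (2008). On regression adjustments to experimental data. *Adv. in Appl. Math.* **40**.

Grundy, P. M. and Healy, M. J. R. (1950). Restricted randomization and quasi-Latin squares. *J. Roy. Statist. Soc. B* **12**.

Guo, H., Spielman, D. A. and Zhang, X. (2026). Subgaussian vector balancing by an Ising model. arXiv:2610.18639.

Guo, W., Liang, T. and Toulis, P. (2025). Gaussianized design optimization for covariate balance in randomized experiments. arXiv:2502.16042.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Harshaw, C., Sävje, F., Spielman, D. A. and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *J. Amer. Statist. Assoc.* **119**.

Huber, M. and Marić, N. (2017). Bernoulli correlations and cut polytopes. arXiv:1706.06182.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* **1**.

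Kallus, N. (2018). Optimal a priori balance in the design of controlled experiments. *J. Roy. Statist. Soc. B* **80**. arXiv:1312.0531.

Li, X. and Ding, P. (2020). Rerandomization and regression adjustment. *J. Roy. Statist. Soc. B* **82**.

Li, X., Ding, P. and Rubin, D. B. (2018). Asymptotic theory of rerandomization in treatment–control experiments. *Proc. Natl. Acad. Sci. USA* **115**.

Morgan, K. L. and Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. *Ann. Statist.* **40** 1263–1282.

Qaqish, B. F. (2003). A family of multivariate binary distributions for simulating correlated binary variables with specified marginal means and correlations. *Biometrika* **90**.

*The cut polytope inside the elliptope: The geometry of Kendall and Pearson correlation matrices.* Preprint, arXiv:2612.47577.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge Univ. Press.

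Wang, Y. and Li, X. (2022). Rerandomization with diminishing covariate imbalance and diverging number of covariates. *Ann. Statist.* **50**.

Youden, W. J. (1972). Randomization and experimentation. *Technometrics* **14**.
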